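# A Necessary and Sufficient Condition on Unknown Gains for Regular Partial-State Adaptive Control of Triangular Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much must be known about the gains of unmodeled dynamics for one adaptive controller to cope with all of them. The plants are triangular systems with unknown positive input coefficients, bounded disturbances of unknown size, and practically input-to-state stable unmeasured subsystems. The controllers are regular, a notion that covers globally defined dynamic feedback with locally bounded data and excludes singular laws such as funnel control.

Suppose that the prior information is a set of candidate gains for the loop from each measured state back to its own equation. We prove that a regular controller exists if and only if some known function exceeds every candidate at arbitrarily large arguments. The growth of the remaining couplings need not be known. Under this condition, an explicit decentralized controller of Deadzone-Adapted Disturbance Suppression (DADS) type keeps all signals bounded and regulates the output to an assigned level. For convex Borel sets of gains, the condition reduces to the customary bound by a known function times an unknown constant, which is therefore necessary.

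Finally, we exhibit a linearly parameterized polynomial plant of relative degree one whose unmeasured dynamics are input-to-state stable for all rationally independent parameter values. Every regular output feedback allows finite escape for one of these values.

## 1. Introduction

Robust adaptive designs for nonlinear systems usually bound the uncertainty by a known function multiplied by an unknown constant. Assumptions of this kind underlie adaptive bounding [17], universal $\lambda$-tracking [4], and the treatment of nonlinear parameterizations in [14]. For dynamic uncertainties, the designer is also given a gain or a dissipation inequality for the unmeasured subsystem [6, 7]. Funnel control [5] and prescribed performance control [2] need no growth information, but they use feedback that becomes infinite at a finite value of the measurement.

Deadzone-Adapted Disturbance Suppression (DADS), introduced in [8], achieves practical regulation without gain drift by globally defined, time-invariant feedback. Karafyllis and Krstic [9] extended it to matched unmodeled dynamics whose interconnection has unknown strength. They showed that every Input-to-State Stable (ISS) unmeasured subsystem can be handled by a controller designed for that subsystem, and they asked for which systems such robustness is attainable. Later work treats abstract unmeasured systems with quadratic dissipation inequalities [10] and strict-feedback systems [11]. The design in [11] is built from a dissipation inequality and from bounding functions in all measured variables.

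This paper asks how much knowledge of the unmodeled dynamics is indispensable. Questions about minimal prior information go back to Mårtensson [16] for linear plants, and limits imposed by nonlinear growth are known in discrete time [15, 20]. We are not aware of an earlier necessary and sufficient condition on unknown nonlinear gains in continuous time.

We consider triangular systems with positive input coefficients and practically ISS unmeasured subsystems. Our impossibility statements concern regular controllers (Definition 1). The results are the following.

1. Only the *self-gains*, from each measured state back to its own equation, have to be restricted. It suffices that they lie below a multiple of a known function along an unknown sequence tending to infinity (Theorem 1).
2. When the prior information consists of sets of candidate self-gains, this requirement is also necessary, even to prevent finite escape (Theorem 2).
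3. If these sets are Borel and are convex or closed under addition, the customary assumption of a known function times an unknown constant is necessary (Theorem 3).
4. Both sides of the criterion occur for polynomial plants. One family is handled by a single controller although its self-gains admit no customary bound. With one more unknown parameter, no regular controller exists (Theorem 4).

Several ideas are borrowed. The cascade of first-order loops, with an induction that avoids differentiating virtual controls in the controller, follows [2]. Our adaptive gain is an analogue, for the accumulated error, of the funnel gain of [5]. Small-gain conditions that hold only on some intervals were studied in [1]. Dominating sets come from set theory [3], and the proof of Theorem 3 uses Talagrand's argument for meager filters [18]. The polynomial example rests on the Diophantine phenomenon found by Khintchine [13]. The use of Liouville numbers to force fast growth in algebraic differential equations goes back to [19].

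Section 2 states the main results, Section 3 treats the polynomial example, and Section 4 contains the remaining proofs. Section 5 discusses limitations.

**Notation and Basic Notions.**

* We write $\mathbb R_+=[0,+\infty)$ and $a^+=\max(a,0)$. For a real vector or a diagonal matrix, $|\cdot|$ is the largest modulus of an entry. For a signal $v$, $\|v\|_t$ and $\|v\|_\infty$ are the essential suprema of $|v|$ on $[0,t]$ and on $\mathbb R_+$. The classes $K_\infty$ and $KL$ have their usual meaning.

* A *gain* is a continuous non-decreasing function $\gamma:\mathbb R_+\to[1,+\infty)$. Every non-decreasing function from $\mathbb R_+$ to $\mathbb R_+$ lies below a smooth gain. The space $C^0(\mathbb R_+)$ carries the topology of uniform convergence on compact sets.

* A system $\dot w=f(v,w)$ is *practically ISS* (p-ISS) if there are $\beta\in KL$ and a gain $\zeta$ such that, for every measurable locally bounded input, all solutions exist for $t\ge0$ and satisfy
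$$|w(t)|\le\beta(|w(0)|,t)+\zeta(\|v\|_t).\tag{1.1}$$
It is ISS if (1.1) holds with $\zeta\in K_\infty$ instead.

## 2. Main Results

We consider the plants
$$\dot x_j=b_j(\bar x_j,\bar w_j,d)\,x_{j+1}+h_j(\bar x_j,\bar w_j,d),\tag{2.1}$$
$$\dot w_j=f_j(\bar x_j,\bar w_j,d),\qquad j=1,\dots,m,\tag{2.2}$$
where $\bar x_j=(x_1,\dots,x_j)$ and $\bar w_j=(w_1,\dots,w_j)$. The states $x_j=(x_{j1},\dots,x_{jN})\in\mathbb R^N$ are measured, $u=x_{m+1}\in\mathbb R^N$ is the control, and $y=x_1$ is the regulated output.

The unmeasured states $w_j$ have arbitrary finite dimensions, possibly zero. The bounded measurable input $d$ collects disturbances and time-varying parameters. All mappings are locally Lipschitz, and $b_j$ is a diagonal matrix with positive entries $b_{ji}$. For $N>1$, the plant can be read as a network of $N$ nodes.

**Assumption (A):** *For each $j$, the first $j$ equations in (2.2) form a p-ISS system with state $\bar w_j$ and input $(\bar x_j,d)$.*

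For $r,s\ge0$, let $U_j(r,s)$ be the set of input values $(\bar x_j,d)$ with $|\bar x_{j-1}|\le r$, $|d|\le r$ and $|x_j|\le s$. Let $W_j(r,s)$ be the set of states $\bar w_j$ reachable from $|\bar w_j(0)|\le r$ with inputs taking values in $U_j(r,s)$. The $j$-th *self-gain* is
$$\gamma_j(r,s)=\sup\left\{|h_j|+|b_j|+|b_j^{-1}|\;:\;(\bar x_j,d)\in U_j(r,s),\ \bar w_j\in W_j(r,s)\right\}.\tag{2.3}$$
Under Assumption (A), it is finite and non-decreasing in both arguments.

The controller will be designed from a single gain $\psi$.

**Assumption (B):** *For every $j$ and every $r\ge0$,*
$$\liminf_{s\to+\infty}\frac{\gamma_j(r,s)}{\psi(s)}<+\infty.\tag{2.4}$$

The customary assumption corresponds to replacing $\liminf$ by $\limsup$. The values of $s$ at which the ratio in (2.4) is moderate need not be known, and the dependence on $r$ is unrestricted.

Let $\varepsilon,\Gamma>0$, and let $\phi$ be a smooth odd function with
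$$\phi(s)\ge s+s^3\psi^2(4s)\quad\text{for }s\ge0.\tag{2.5}$$
For $i=1,\dots,N$ and $j=1,\dots,m$, with $\alpha_{0i}=0$, consider the controller
$$e_{ji}=x_{ji}-\alpha_{j-1,i},\qquad \alpha_{ji}=-k_{ji}\phi(e_{ji}),\qquad u_i=\alpha_{mi},\tag{2.6}$$
$$\dot k_{ji}=\Gamma k_{ji}^2\eta_{ji}^2,\qquad \eta_{ji}=(|e_{ji}|-\varepsilon)^+,\qquad k_{ji}(0)\ge1.\tag{2.7}$$
It is time-invariant and of class $C^1$, and node $i$ uses only its own measurements. Like DADS, it combines nonlinear damping with a deadzone. The essential change is the factor $k_{ji}^2$ in the update law.

**Theorem 1:** *Suppose that Assumptions (A) and (B) hold. Then there are gains $B,\Omega$ such that, for every initial state $X_0=(x(0),w(0),k(0))$ and every bounded $d$, the solution of (2.1), (2.2), (2.6), (2.7) exists for all $t\ge0$, is bounded, and satisfies*
$$|(x(t),k(t),u(t))|\le B\big(\max(|X_0|,\|d\|_\infty)\big),\tag{2.8}$$
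$$|(y(t),w_1(t))|\le \exp(-t)\,\Omega(|X_0|)+\Omega(\|d\|_\infty),\tag{2.9}$$
$$\limsup_{t\to+\infty}|y(t)|\le\varepsilon,\qquad\int_0^{+\infty}\left((|y_i(t)|-\varepsilon)^+\right)^2dt\le\frac1\Gamma,\quad i=1,\dots,N.\tag{2.10}$$
*Plants whose self-gains have common upper bounds satisfying (2.4) admit the same $B$, whatever $N$ and the dimension of $w$ may be.*

In the terminology of [9], these estimates give the practical uniform bounded-input bounded-state property, practical input-to-output stability, and zero practical output asymptotic gain.

For an illustration, take
$$\dot x_1=x_2+d_1,\qquad \dot x_2=u+h(x_1,w,d),\qquad \dot w=f(x_1,w,d).$$
Neither self-gain depends on $s$. Hence the controller with $\phi(s)=s+s^3$ works for every $h$ and every p-ISS $w$-subsystem, whatever their growth.

To state the converse, we specify the competing controllers. Each measures $x$ and comes with a rule for initializing its internal state.

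**Definition 1:** *A controller is regular if, for each value of $x(0)$, there is a gain $\Psi$ such that, for every measured signal with this initial value and for almost every $t$,*
$$\int_0^t\Psi(\|x\|_\sigma)\,d\sigma<1\quad\Longrightarrow\quad|u(t)|\le\Psi(\|x\|_t).\tag{2.11}$$
*It prevents finite escape for a plant if, for $d=0$ and every initial plant state, the closed loop has a solution on $\mathbb R_+$.*

Property (2.11) persists when $\Psi$ is enlarged. It holds for every controller
$$u=\kappa(t,x,z),\qquad \dot z=g(t,x,z),$$
with $z$ in a Banach space and $\kappa,g$ bounded on bounded sets. Indeed, let $\Psi(s)$ bound $|\kappa|+\|g\|$ for $t\le1$, $|x|\le s$ and $\|z-z(0)\|\le1$. The hypothesis in (2.11) then keeps $t$ and $z$ in this range.

Property (2.11) also holds for every causal operator that maps bounded sets of signals on $[0,1]$ to bounded sets. Thus sampling, delays and switching are allowed. Ideal differentiators and the singular laws of [2, 5] are not regular.

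**Definition 2:** *A set $\mathcal G$ of gains is dominating if, for every gain $\psi$, some $\gamma\in\mathcal G$ satisfies $\gamma(s)\ge\psi(s)$ for all sufficiently large $s$.*

Fix $m$, $N$ and non-empty sets of gains $\mathcal G_1,\dots,\mathcal G_m$. Let $\Sigma$ be the class of all plants that satisfy Assumption (A) and have the following property: for every $j$ and $r$, there are $\gamma\in\mathcal G_j$ and $c>0$ such that $\gamma_j(r,\cdot)\le c\gamma$.

**Theorem 2:** *The following statements are equivalent.*

*(a) Some regular controller prevents finite escape for every plant in $\Sigma$.*

*(b) None of the sets $\mathcal G_1,\dots,\mathcal G_m$ is dominating.*

*(c) There is a gain $\psi$ such that, for all $\varepsilon,\Gamma>0$, the controller (2.5)–(2.7) achieves the conclusions of Theorem 1 for every plant in $\Sigma$.*

So if any regular controller achieves mere existence of solutions on $\Sigma$, a controller of the form (2.6), (2.7) achieves all of (2.8)–(2.10).

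Sets of candidate gains are often closed under addition, which corresponds to connecting admissible uncertainties in parallel. The criterion then takes a familiar form.

**Theorem 3:** *Suppose that each $\mathcal G_j$ is a Borel subset of $C^0(\mathbb R_+)$ that is convex or closed under addition. Then (a), (b), (c) are also equivalent to:*

*(d) There is a gain $\bar\psi$ such that every $\gamma\in\mathcal G_1\cup\dots\cup\mathcal G_m$ satisfies $\gamma\le c\bar\psi$ for some constant $c$ depending on $\gamma$.*

There is a similar answer for parameter sets. A *continuous family over $\Theta$* is a family of plants of fixed dimensions, indexed by a constant parameter $\theta\in\Theta$, such that $b_j,h_j,f_j$ are jointly continuous in $(x,w,d,\theta)$ and each plant satisfies Assumption (A). No uniformity in $\theta$ is required in (1.1).

**Corollary 1:** *Let $\Theta$ be a Borel subset of a complete separable metric space.*

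*(i) If $\Theta$ is a countable union of compact sets, then for every continuous family over $\Theta$, one gain $\psi$ satisfies Assumption (B) for all $\theta$.*

*(ii) Otherwise, there is a continuous family over $\Theta$ for which no regular controller prevents finite escape for all $\theta$.*

*(iii) In either case, for every continuous family and every Borel probability measure on $\Theta$, one gain $\psi$ satisfies Assumption (B) for almost all $\theta$.*

The negative statements use the following plants. Given $j$ and a smooth, odd, non-decreasing function $F$, let $\Pi_j(F)$ consist of $N$ chains of $m$ integrators, except that the equation for $\xi=x_{j1}$ is replaced by
$$\dot\xi=x_{j+1,1}+w,\qquad\dot w=(1+F'(\xi))(F(\xi)-w),\qquad w\in\mathbb R.\tag{2.12}$$
Here $|w(t)|\le\exp(-t)|w(0)|+F(\|\xi\|_t)$, so the unmeasured subsystem is ISS. The self-gains satisfy
$$\gamma_j(r,s)\le2+r+F(s),\qquad\gamma_l\equiv2\quad\text{for }l\ne j.\tag{2.13}$$

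**Lemma 1:** *For every regular controller and every $j$, there is a gain $\Psi$ with the following property. If $F(s)\ge8s^2\Psi(s)$ for all $s\ge1$, then the controller does not prevent finite escape for $\Pi_j(F)$.*

## 3. The obstruction occurs for polynomial systems

The function $F$ in Lemma 1 may grow extremely fast, so one might expect the obstruction to disappear for ordinary nonlinearities. It does not, because a polynomial vector field of fixed degree can have an arbitrarily large ISS gain.

Let $n\in\{2,3\}$, $y\in\mathbb R$ and $w=(w_1,\dots,w_n)\in\mathbb C^n\cong\mathbb R^{2n}$. In this section, subscripts of $w$ denote complex coordinates. Put
$$R^2=\sum_{l=1}^n\left((\operatorname{Re}w_l)^2+(\operatorname{Im}w_l)^2\right),\qquad S=\sum_{l=1}^n(\operatorname{Im}w_l)^2,\qquad E=y^2S-R^2,$$
with $R\ge0$, and consider
$$\dot y=u-R^2Ey+d,\qquad\dot w_l=\left(R^2-1-E^2+\mathrm i\,\theta_lR^2\right)w_l,\quad l=1,\dots,n.\tag{3.1}$$
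This is a polynomial system of degree nine, of the form (2.1), (2.2) with $m=N=1$. Only $y$ is measured. The constant parameter $\theta$ enters linearly and belongs to
$$\Theta_n=\left\{\theta\in[1,2]^n:\ \theta_1=1,\ \ \theta_1,\dots,\theta_n\text{ are linearly independent over }\mathbb Q\right\}.$$

**Theorem 4:**

*(i) For every $\theta\in\Theta_n$, the $w$-subsystem of (3.1) is ISS with input $y$.*

*(ii) For $n=2$, Assumption (B) holds with $\psi(s)=\exp(s^2)$ for all $\theta\in\Theta_2$, so one controller handles the whole family. Nevertheless, for every gain $\bar\psi$, there is $\theta\in\Theta_2$ for which $\gamma_1(2,s)/\bar\psi(s)$ is unbounded.*

*(iii) For $n=3$, no regular controller prevents finite escape for all $\theta\in\Theta_3$.*

By (i), Theorem 2 of [9] provides a partial-state DADS controller for each individual $\theta\in\Theta_3$. If $w$ were measured, the law $u=-y+R^2Ey$ would work for all of them. The impossibility in (iii) therefore comes from the combination of adaptation and partial measurement.

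In particular, no regular output feedback handles all polynomial plants $\dot y=u+h(y,w)$, $\dot w=f(y,w)$ of degree at most nine with an ISS subsystem $w\in\mathbb R^6$.

**Proof of Theorem 4:** The point $w=0$ is invariant, so assume $R_0=R(0)>0$. Define $\tau(t)=\int_0^tR^2(\sigma)\,d\sigma$. Then
$$\dot R=(R^2-1-E^2)R,\qquad\frac{w_l(t)}{R(t)}=\frac{w_l(0)}{R_0}\exp(\mathrm i\theta_l\tau(t)).\tag{3.2}$$

*Step 1: Proof of (i).* Let $|y|\le Y$, where $Y\ge1$. By Kronecker's theorem, every forward orbit of the linear flow with frequency vector $\theta$ is dense in $(\mathbb R/\pi\mathbb Z)^n$. By compactness, there is a least $L=L_\theta(Y)\ge1$ such that, for every $a\in\mathbb R^n$, some $\tau\in[0,L-1]$ satisfies
$$\operatorname{dist}(a_l+\theta_l\tau,\pi\mathbb Z)\le\frac1{4Y},\qquad l=1,\dots,n.\tag{3.3}$$
The function $L_\theta$ is non-decreasing.

Since $\theta_l\le2$, every $\tau$-interval of length $L$ contains a subinterval of length $1/(8Y)$ on which all phases are within $1/(2Y)$ of $\pi\mathbb Z$. There $y^2S\le R^2/4$, and hence $E^2\ge R^4/2$.

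The function $v=R^{-2}$ satisfies
$$\frac{dv}{d\tau}\ge-2v+\frac{2E^2}{R^4}.$$
If $\tau(t)\ge L$, integration over the last $\tau$-interval of length $L$ gives $v\ge\exp(-2L)/(8Y)$. If $\tau(t)\le L$, then (3.2) gives $R(t)\le R_0\exp(L-t)$. Thus the solution is global and
$$R(t)\le\exp(L_\theta(Y))\left(R_0\exp(-t)+\sqrt{8Y}\right).\tag{3.4}$$

If $|y|\le1/2$, then $E^2\ge R^4/2$ at all times, and (3.2) gives $\dot R\le-R/2$. For larger inputs, use (3.4) and $R_0\exp(L-t)\le R_0^2\exp(-2t)+\exp(2L)$. Together these yield
$$R(t)\le(R_0+R_0^2)\exp(-t/2)+\zeta(\|y\|_t)$$
for some $\zeta\in K_\infty$.

*Step 2: Assumption (B) for $n=2$.* By Dirichlet's theorem, $|\theta_2-p/q|<q^{-2}$ for coprime integers $p,q$ with $q$ arbitrarily large. Put $Y=q/(8\pi)$ and assume $Y\ge1$.

Given $a$, choose $\tau_0\in[0,\pi)$ with $a_1+\tau_0\in\pi\mathbb Z$. For $\nu=0,\dots,q-1$, the numbers $\nu p/q$ run through all multiples of $1/q$ modulo one, and $|\nu\theta_2-\nu p/q|<1/q$. Hence one of the times $\tau_0+\pi\nu$ satisfies (3.3). Therefore $L_\theta(Y)\le\pi q+1\le80Y$, and (3.4) gives
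$$\gamma_1(r,Y)\le2+r+2Y^3\exp(320Y)\left(2r+\sqrt{8Y}\right)^4.$$
This holds for arbitrarily large $Y$, which proves (2.4) with $\psi(s)=\exp(s^2)$.

*Step 3: A Diophantine estimate.* Let $q_1,q_2,\dots$ be powers of $3$ with $q_1\ge9$ and $q_{\nu+1}\ge q_\nu^2$. For an infinite set $J$ of indices, put
$$\vartheta_J=1+\sum_{\nu\in J}q_\nu^{-1}\in(1,2).$$
We claim that, for consecutive elements $\nu<\nu'$ of $J$,
$$\sin^2\tau+\cos^2(\vartheta_J\tau)\ge\frac1{25q_\nu^2}\qquad\text{for }0\le\tau\le\frac{q_{\nu'}}{4q_\nu}.\tag{3.5}$$

Write $q=q_\nu$ and $\vartheta_J=p/q+\delta$, where $p\le2q$ is a positive integer and $0<\delta\le2/q_{\nu'}$. Write also $\tau=\pi a+\epsilon_1$ and $\vartheta_J\tau=\pi(b+\tfrac12)+\epsilon_2$, with integers $a,b$ and $|\epsilon_1|,|\epsilon_2|\le\pi/2$. Then
$$q\delta\tau=\pi\left(qb+\tfrac q2-pa\right)+q\epsilon_2-p\epsilon_1.$$
Since $q$ is odd and $q\delta\tau\le1/2$, we get $|q\epsilon_2-p\epsilon_1|\ge1$. So one of $|\epsilon_1|,|\epsilon_2|$ is at least $1/(3q)$, and its sine is at least $1/(5q)$. This proves (3.5).

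Suppose next that $(c_\nu)$ is a bounded integer sequence and $\sum_\nu c_\nu/q_\nu$ is an integer. The numbers $q_\nu\sum_{l>\nu}c_l/q_l$ are then integers tending to zero. They vanish eventually, so $c_\nu=0$ for all large $\nu$. It follows that every $\vartheta_J$ is irrational, and that $1,\vartheta_{\rm odd},\vartheta_{\rm even}$ are rationally independent.

*Step 4: Completion of (ii).* Given $\bar\psi$, let $J$ contain all indices and take $\theta=(1,\vartheta_J)$. Choose the $q_\nu$ recursively so that $T_\nu=q_{\nu+1}/(4q_\nu)$ satisfies $\exp(T_\nu)\ge\nu\bar\psi(10q_\nu)$.

Start at $w(0)=(2,2\mathrm i)$ and apply the input $y=R/\sqrt S$, so that $E=0$. By (3.2) and (3.5), as long as $\tau\le T_\nu$ we have
$$|y|\le10q_\nu,\qquad R_0\exp(\tau/2)\le R\le R_0\exp(\tau).$$
Thus $\tau$ reaches $T_\nu$, and $W_1(2,10q_\nu)$ contains a point with $R^2\ge8\exp(T_\nu)$. At that point, with $y=1/2$, we have $|R^2Ey|\ge3R^4/8\ge R^2$. Hence $\gamma_1(2,10q_\nu)\ge\nu\bar\psi(10q_\nu)$.

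*Step 5: Proof of (iii).* Consider a regular controller. Let $\Psi$ correspond to $y(0)=\sqrt{3/2}$ in Definition 1, enlarged so that $\Psi(s)\ge1+s^2$. Choose $q_{\nu+2}$ recursively so that, with $T_\nu$ now defined by $T_\nu=q_{\nu+2}/(4q_\nu)$,
$$\exp(T_\nu/2)\ge\Psi(10q_{\nu+1}).\tag{3.6}$$
The sequence $T_\nu$ increases to infinity. Take
$$\theta=(1,\vartheta_{\rm odd},\vartheta_{\rm even})\in\Theta_3,\qquad w(0)=\frac{R_0}{\sqrt3}(1,\mathrm i,\mathrm i),\qquad R_0=100\,\Psi(10q_1),\qquad d=0.$$
Then $E(0)=0$. Applying (3.5) to whichever index set contains $\nu$, we obtain, for *every* $\nu$,
$$R^2\le75q_\nu^2S\qquad\text{while }\tau\le T_\nu.\tag{3.7}$$

Suppose that a closed-loop solution exists on $\mathbb R_+$. Let $[0,t^*)$ be the largest interval on which
$$|E|<R/2,\qquad\int_0^t\Psi(\|y\|_\sigma)\,d\sigma<1.\tag{3.8}$$
On this interval, (3.2) gives $\dot R\ge R^3/2$. Hence $t^*\le R_0^{-2}$ and $R\ge R_0\exp(\tau/2)$. Also,
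$$\tfrac34R^2\le y^2S\le\tfrac54R^2.$$

By (3.7), $\|y\|_t\le10q_\nu$ whenever $\tau(t)\le T_\nu$. We use the choice of $R_0$ when $\tau\le T_1$, and (3.6) when $T_\nu\le\tau\le T_{\nu+1}$. In both cases $\Psi(\|y\|_t)\le R(t)/100$. Consequently,
$$|u|\le\frac R{100},\qquad y^2\le\frac R{100},\qquad\int_0^{t^*}\Psi(\|y\|_\sigma)\,d\sigma\le\frac1{100}\int_{R_0}^{+\infty}\frac{2\,dR}{R^2}<\frac12.\tag{3.9}$$

Differentiating $E$ gives
$$\dot E=-2\left(y^2SR^2-R^2+1+E^2\right)E+2ySu+2y^2R^2\sum_{l=1}^3\theta_l\operatorname{Re}w_l\operatorname{Im}w_l.$$
The coefficient of $-E$ is at least $R^4$. By (3.9), the last two terms have moduli at most $3R^3/100$ and $R^5/50$. Therefore, almost everywhere,
$$\frac d{dt}|E|\le-R^4\left(|E|-\frac R{20}\right).$$
Since $E(0)=0$ and $R$ increases, $|E|\le R/20$ on $[0,t^*]$. Both inequalities in (3.8) thus remain strict at $t^*$, which contradicts its maximality. ◁

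## 4. Proofs of Main Results

**Proof of Lemma 1:** Let $\xi(0)=1$, and let all other measured states start at zero. Let $\Psi$ correspond to this $x(0)$ in Definition 1, enlarged so that $\Psi(s)\ge s$. Take $F$ as in the statement and $w(0)=F(1)$.

Suppose that a solution exists on $\mathbb R_+$. Let $[0,t^*)$ be the largest interval on which
$$\int_0^t\Psi(\|x\|_\sigma)\,d\sigma<1,\qquad w(t)>\tfrac12F(\|x\|_t).\tag{4.1}$$
On this interval, $u$ and all measured states are bounded by $\Psi(\|x\|_t)$. Each measured state other than $\xi$ is the integral of one of these quantities, so its modulus stays below one. Moreover,
$$\dot\xi\ge\tfrac12F(\|x\|_t)-\Psi(\|x\|_t)\ge\tfrac14F(\|x\|_t)>0.$$
Hence $\|x\|_t=\xi(t)$, and
$$t^*\le\int_0^{t^*}\Psi(\xi(\sigma))\,d\sigma\le\int_1^{+\infty}\frac{4\Psi(s)}{F(s)}\,ds\le\frac12.$$

Put $\omega=w-F(\xi)/2$. Since $|x_{j+1,1}|\le F(\xi)/8$, we have, with $F$ and $F'$ evaluated at $\xi$,
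$$\dot\omega=(1+F')\left(\frac F2-\omega\right)-\frac{F'}2\left(x_{j+1,1}+\frac F2+\omega\right)\ge-\left(1+\frac32F'\right)\omega.$$
The solution is bounded on $[0,t^*]$, so $\omega(t^*)>0$. Both inequalities in (4.1) remain strict at $t^*$, a contradiction. ◁

**Proof of Theorem 1:** Let $r\ge\max(|X_0|,\|d\|_\infty)$, and let $[0,t_{\max})$ be the maximal interval of existence. Put $e_{m+1}=\eta_{m+1}=0$. Almost everywhere,
$$\dot e_{ji}=b_{ji}\left(-k_{ji}\phi(e_{ji})+e_{j+1,i}\right)+h_{ji}-\dot\alpha_{j-1,i}.\tag{4.2}$$

*Step 1: An estimate independent of the plant.* By (2.7), $k_{ji}\ge1$ and $\frac d{dt}k_{ji}^{-1}=-\Gamma\eta_{ji}^2$. Therefore
$$\int_0^{t_{\max}}\eta_{ji}^2\,dt\le\frac1\Gamma\qquad\text{for all }j,i.\tag{4.3}$$

We show by induction on $j$ that there are constants $A_j\ge r$, independent of the particular solution, such that on $[0,t_{\max})$
$$|\bar x_j|,\ |k_1|,\dots,|k_j|,\ |\alpha_j|\le A_j,\qquad|\dot\alpha_j|\le A_j(1+|e_{j+1}|).\tag{4.4}$$
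For $j=0$, take $A_0=r$. Assume (4.4) for $j-1$ and write $A=A_{j-1}$.

*Step 2: A level that $e_j$ cannot reach.* By Assumption (B), the ratio $\gamma_j(A,s)/\psi(s)$ is bounded along a sequence tending to infinity. We can therefore fix $s>\max(8A,4/\Gamma)$ such that, with $G=\gamma_j(A,s)\ge2$,
$$P:=(s/4)^3\psi^2(s)\ge2\varepsilon+2G\big(G+A(1+s)\big).\tag{4.5}$$

Initially $|e_j(0)|\le2A<s/4$. As long as $\|e_j\|_t\le s/2$, we have $\|x_j\|_t\le s$. Then (2.3) and the induction hypothesis give
$$G^{-1}\le b_{ji}\le G,\qquad|h_{ji}|\le G,\qquad|\dot\alpha_{j-1,i}|\le A(1+s).\tag{4.6}$$
If in addition $|e_{ji}|\ge s/4$, then $|\phi(e_{ji})|\ge P$ by (2.5). Using $|e_{j+1,i}|\le\varepsilon+\eta_{j+1,i}$ together with (4.2), (4.5) and (4.6), we get
$$\frac d{dt}|e_{ji}|\le b_{ji}\left(\eta_{j+1,i}-\frac P2\right)\le\frac G{2P}\,\eta_{j+1,i}^2\le\eta_{j+1,i}^2.$$
Integrating from the last time at which $|e_{ji}|=s/4$ and applying (4.3), we obtain $|e_{ji}|\le s/4+1/\Gamma<s/2$. Thus $|e_j|$ never reaches $s/2$, and (4.6) holds on all of $[0,t_{\max})$.

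*Step 3: A bound for $k_j$.* Let $D=G\varepsilon+G+A(1+s)$. Where $\eta_{ji}>0$, we have $|\phi(e_{ji})|\ge\varepsilon$. Hence
$$\frac d{dt}\frac{\eta_{ji}^3}3\le\eta_{ji}^2\left(-\frac\varepsilon Gk_{ji}+D+G\eta_{j+1,i}\right).$$
Since $\eta_{ji}\le s$, the Cauchy–Schwarz inequality and (4.3) give $\int\eta_{ji}^2\eta_{j+1,i}\,dt\le s/\Gamma$. Integration now yields
$$\ln\frac{k_{ji}(t)}{k_{ji}(0)}=\Gamma\int_0^tk_{ji}\eta_{ji}^2\,d\sigma\le\frac G\varepsilon\left(\Gamma s^3+D+Gs\right).\tag{4.7}$$
So $k_j$, $\dot k_j$ and $\alpha_j$ are bounded. Finally, substituting (4.2) into
$$\dot\alpha_{ji}=-\dot k_{ji}\phi(e_{ji})-k_{ji}\phi'(e_{ji})\dot e_{ji}$$
and using (4.6) gives the last inequality in (4.4). This closes the induction.

*Step 4: Proof of (2.8) and (2.10).* By (4.4) with $j=m$, the signals $x,k,u$ are bounded by $A_m$. Assumption (A) then bounds $w$, so $t_{\max}=+\infty$. Applying this for each integer $r$ and majorizing by a gain proves (2.8).

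The plant entered Steps 2 and 3 only through (4.6), where $\gamma_j$ may be replaced by any upper bound that satisfies (2.4). This proves the final assertion of the theorem.

The integral bound in (2.10) is (4.3). Since $\dot y$ is bounded, each $\eta_{1i}^2$ is uniformly continuous. Barbălat's lemma gives $\eta_{1i}(t)\to0$, which completes the proof of (2.10).

*Step 5: Proof of (2.9).* For $j=1$, Step 2 uses only bounds on $|y(0)|$, $|w_1(0)|$ and $\|d\|_\infty$. By Assumption (A) and time invariance, there is thus a gain $B_1$ such that
$$|(y(t),w_1(t))|\le B_1\big(\max(|(y(t_0),w_1(t_0))|,\|d\|_\infty)\big)\qquad\text{for }t\ge t_0\ge0.\tag{4.8}$$

Let $\beta,\zeta$ be the functions in (1.1) for the $w_1$-subsystem. Choose $H,\Lambda\ge1$, depending on $r$, such that $\beta(B_1(r),H)\le1$ and $|\dot y|\le\Lambda$. Any interval of length $H$ on which $|y|$ reaches $\varepsilon+1$ contributes at least $1/(8\Lambda)$ to
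$$\sum_{i=1}^N\int_0^{+\infty}\eta_{1i}^2\,dt\le\frac N\Gamma.$$
Hence $|y|\le\varepsilon+1$ on some interval of length $H$ that ends at a time $t_0\le T(r):=H(1+8\Lambda N/\Gamma)$. At that time, $|w_1(t_0)|\le1+\zeta(\varepsilon+1+\|d\|_\infty)$.

Define $\Xi(a)=B_1\big(\varepsilon+1+a+\zeta(\varepsilon+1+a)\big)$. Applying (4.8) from time $0$ and from time $t_0$, we obtain, for all $t\ge0$,
$$|(y(t),w_1(t))|\le B_1(r)\exp(T(r)-t)+\Xi(\|d\|_\infty).$$
If $\|d\|_\infty\le|X_0|$, use this estimate with $r=\lceil|X_0|\rceil$. Otherwise, (4.8) with $t_0=0$ already gives the bound $\Xi(\|d\|_\infty)$. Estimate (2.9) follows. ◁

**Proof of Theorem 2:** Suppose that (b) holds. For each $j$, there is a gain $\psi_j$ such that every $\gamma\in\mathcal G_j$ satisfies $\gamma(s)<\psi_j(s)$ for arbitrarily large $s$. Every plant in $\Sigma$ then satisfies Assumption (B) with $\psi=\max_j\psi_j$, and Theorem 1 gives (c).

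The controller (2.6), (2.7) is regular, so (c) implies (a).

Finally, suppose that some $\mathcal G_j$ is dominating, and consider any regular controller. Choose $F$ as in Lemma 1. Some $\gamma\in\mathcal G_j$ satisfies $\gamma(s)\ge1+F(s)$ for all large $s$. Since gains are at least one, (2.13) shows that $\Pi_j(F)\in\Sigma$. By Lemma 1, the controller fails for this plant. Thus (a) implies (b). ◁

The next two proofs use three facts from descriptive set theory. We identify the subsets of $\mathbb N$ with the points of $\{0,1\}^{\mathbb N}$.

* **(F1)** The projection of a Borel subset of a product of complete separable metric spaces has the Baire property [12, Theorem 21.6].
* **(F2)** A subset of $\{0,1\}^{\mathbb N}$ that has the Baire property and is invariant under changes of finitely many coordinates is meager or has meager complement [12, Theorem 8.47].
* **(F3)** If a Borel subset of a complete separable metric space is not a countable union of compact sets, it contains a relatively closed set homeomorphic to $\mathbb N^{\mathbb N}$. This is Hurewicz's theorem [12, Theorem 21.18], applied in a metric compactification.

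**Proof of Theorem 3:** If (d) holds, no candidate gain eventually exceeds $(1+s)\bar\psi(s)$, so (b) holds.

For the converse, it suffices to treat one set $\mathcal G=\mathcal G_j$. Let $\psi$ be a gain such that each $\gamma\in\mathcal G$ satisfies $\gamma(s)<\psi(s)$ for arbitrarily large $s$. Define
$$Z_\gamma=\{n\in\mathbb N:\gamma(n)\le n\psi(n+1)\}.$$
Given $\gamma',\gamma''\in\mathcal G$, there is $\gamma\in\mathcal G$ with $\gamma'+\gamma''\le2\gamma$. If $s\ge2$ and $\gamma(s)<\psi(s)$, then $\lfloor s\rfloor\in Z_{\gamma'}\cap Z_{\gamma''}$. Hence
$$Z_{\gamma'}\cap Z_{\gamma''}\text{ is infinite for all }\gamma',\gamma''\in\mathcal G.\tag{4.9}$$

Let $\mathcal F$ be the collection of sets $Z\subseteq\mathbb N$ such that $Z_\gamma\setminus Z$ is finite for some $\gamma\in\mathcal G$. It is the projection of a Borel set of pairs $(Z,\gamma)$, and it is invariant under finite changes. By (F1) and (F2), either $\mathcal F$ or its complement is meager.

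The map $Z\mapsto\mathbb N\setminus Z$ is a homeomorphism. If the complement of $\mathcal F$ were meager, Baire's theorem would give a set $Z$ with both $Z$ and $\mathbb N\setminus Z$ in $\mathcal F$. This contradicts (4.9). Thus $\mathcal F\subseteq\bigcup_\nu C_\nu$ for an increasing sequence of closed nowhere dense sets $C_\nu$.

We construct integers $0=n_0<n_1<\cdots$ and subsets $D_\nu$ of the blocks $I_\nu=[n_\nu,n_{\nu+1})\cap\mathbb N$ such that
$$Z\cap I_\nu=D_\nu\quad\Longrightarrow\quad Z\notin C_\nu.\tag{4.10}$$
Given $n_\nu$, list the finitely many binary words of length $n_\nu$. For each in turn, lengthen a common non-empty suffix until the cylinder defined by that word and the suffix misses $C_\nu$. This is possible because $C_\nu$ is nowhere dense. The final suffix defines $n_{\nu+1}$ and $D_\nu$.

Suppose that some $Z_\gamma$ misses infinitely many blocks. Adding $D_\nu$ in each missed block produces a member of $\mathcal F$. By (4.10), this member lies outside infinitely many $C_\nu$, hence outside all of them, which is impossible.

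So each $Z_\gamma$ meets $I_\nu$ for all large $\nu$. By monotonicity,
$$\gamma(n_\nu)\le n_{\nu+1}\psi(n_{\nu+1})\qquad\text{for all large }\nu.$$
Choose a gain $\bar\psi$ with $\bar\psi(n_{\nu-1})\ge n_{\nu+1}\psi(n_{\nu+1})$ for all $\nu\ge1$. Each $\gamma\in\mathcal G$ then satisfies $\gamma\le\bar\psi$ on $[n_{\nu-1},n_\nu]$ for all large $\nu$. This proves (d). ◁

**Proof of Corollary 1:** For a continuous family, put $M_n(\theta)=\max_j\gamma_j^\theta(n,n)$. We first show that each $M_n$ is locally bounded on $\Theta$.

Fix $\theta_0$ and $j$, and let $\beta,\zeta$ be as in (1.1) for the $\bar w_j$-subsystem at $\theta_0$. Set $\rho=n+2+\zeta(n)$ and choose $T>0$ with $\beta(\rho,T)\le1$. Consider initial states of norm at most $\rho$ and inputs bounded by $n$. By Gronwall's inequality, for $\theta$ near $\theta_0$, every such solution stays within distance one of the corresponding solution for $\theta_0$ on $[0,T]$. Its norm at time $T$ is therefore at most $\rho$.

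Iterating bounds $W_j(n,n)$ uniformly near $\theta_0$. Joint continuity of $h_j$ and $b_j$, and positivity of $b_j$, then show that $M_n$ is locally bounded.

For (i), write $\Theta$ as an increasing union of compact sets $Q_n$, and choose a gain with $\psi(n)\ge\sup_{Q_n}M_n$. For each $\theta$ and $r$, we have $\gamma_j^\theta(r,n)\le\psi(n)$ for all large $n$.

For (iii), the interiors of the sets $\{M_n\le c\}$ increase to $\Theta$ as $c\to+\infty$. Choose $\psi(n)$ so large that the interior of $\{M_n\le\psi(n)\}$ has probability at least $1-2^{-n}$, and apply the Borel–Cantelli lemma.

For (ii), use (F3) and extend the coordinate functions of $\mathbb N^{\mathbb N}$ by Tietze's theorem. This gives continuous functions $g_n:\Theta\to\mathbb R_+$, $n\ge0$, such that every sequence of natural numbers equals $(g_n(\theta))$ for some $\theta$. Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,+\infty)$. Put
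$$F_\theta(s)=s+\sum_{n\ge0}g_n(\theta)\big(\chi(s-n)-\chi(-s-n)\big).$$
The sum is locally finite in $s$, so the plants $\Pi_1(F_\theta)$ form a continuous family.

Given a regular controller, take $\Psi$ from Lemma 1 and choose $\theta$ with $g_n(\theta)\ge8(n+2)^2\Psi(n+2)$ for all $n$. Since $F_\theta\ge g_n(\theta)$ on $[n+1,n+2]$, Lemma 1 shows that the controller fails for $\Pi_1(F_\theta)$. ◁

## 5. Concluding Remarks

For triangular plants with p-ISS unmeasured dynamics, regular adaptive feedback can dispense with disturbance bounds and with all growth information about couplings from earlier states. It cannot dispense with all information about the self-gains. Theorem 2 identifies exactly what is needed, and Theorem 4 shows that knowing the polynomial structure of the plant does not replace it.

The necessity in Theorems 2 and 3 concerns classes that contain every plant compatible with the candidate gains. A smaller class may be tractable because of information of another kind, such as the dissipation inequalities used in [9, 11]. Singular controllers are outside the scope of these theorems.

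The weaker assumptions of Theorem 1 also have a cost. The controller uses $m$ gains per node, whereas [9, 11] use one, and the bound (4.7) can be very large. Exact measurements are assumed: persistent errors that keep a measured $e_{ji}$ a fixed distance outside the deadzone would make its gain escape in finite time. Whether the same classes can be handled under measurement noise is left open.
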